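# The Limits of Non-Monetary Equal-Rate Exchange in Wireless Broadcast Networks with Private Costs and Silent Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how fast selfish nodes can exchange files over a broadcast channel when each node's waiting cost $w$ and transmission cost $g$ are private. For two files, Hou, Liu, and Sprintson give a formula in which a group of $I$ nodes adds a delay of $(I-1)/\sum_i(w_i/g_i)$ to each round. We compare it with all non-monetary protocols that serve every node at the same rate and form a Nash equilibrium for every profile of costs. Suppose that the protocol must keep working when one node is silent, that each group has at least three nodes, and that the ratios $w/g$ are independent exponentials, with one mean for each group. We prove that the infimum of the expected round length is then exactly the expectation of their formula.

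When $g/w$ lies in a fixed interval, we find the optimum for individual profiles, up to a relabeling of the nodes and a vanishing error. This requires large groups of comparable sizes that are not almost entirely silent. The optimal delay of a group is $\min_k\theta_{(k)}\ln(I/k)$, where $\theta_{(k)}$ is the $k$th smallest value of $g/w$ among its non-silent nodes. One protocol attains this delay on all such profiles. We deduce the exact factor by which the formula can be improved uniformly in large groups. With more files and network coding, our bounds for individual profiles agree to within one packet time.

## I. Introduction

A wireless transmission reaches every nearby node, including those that contribute nothing. Without money, the way to discourage a free rider is to slow down the exchange, and this hurts everyone equally.

Hou, Liu, and Sprintson [1] use such delays in a protocol with random backoff timers. Suppose that nodes $a_1,\dots,a_I$ need file $A$ and nodes $b_1,\dots,b_J$ need file $B$. Node $n$ pays $g_n$ per transmission and $w_n$ per unit of time. In the equilibria of [1], a round that delivers one packet to each node has mean length
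$$2+\hat T_A+\hat T_B,\qquad \hat T_A=\frac{I-1}{\sum_i w_{a_i}/g_{a_i}},\quad \hat T_B=\frac{J-1}{\sum_j w_{b_j}/g_{b_j}}.\tag{1}$$
Cooperative nodes would need only two units of time. Since costs are private, [1] also gives a rule by which nodes learn their timers. It does not ask whether a different protocol could avoid the delays in (1).

We answer this question for protocols that serve all nodes at the same rate and form a Nash equilibrium whatever the costs are. They may use arbitrary control messages, memory, and punishments. Some nodes may be *silent*, for example because their batteries are low. A silent node still receives packets, and a selfish node can pretend to be one.

Our first result is that (1) is a limit of the problem itself. Suppose that the ratios $w_n/g_n$ are independent exponentials, with one mean for each group, and that the protocol must tolerate a single silent node. For all $I,J\ge3$, the infimum of the expected round length equals the expectation of (1).

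We then let $g_n/w_n$ range over a fixed interval $[\theta_{\min},\theta_{\max}]$. For large groups of comparable sizes that are not almost entirely silent, we find the optimal round length at each profile, up to relabeling and a vanishing error. A protocol based on random committees attains it without a prior on the costs. It follows that the delays in (1) can be multiplied by
$$\kappa(D)=\max_{z>0}\big[(1+z)e^{-z}-e^{-Dz}\big],\qquad D=\theta_{\max}/\theta_{\min},\tag{2}$$
asymptotically and uniformly over profiles, and by no smaller constant. Here silent nodes enter (1) with $w/g=0$. The factor $\kappa(D)$ increases from $1/e$ to $1$.

Other non-monetary schemes for wireless exchange use tit-for-tat constraints [2] or truthful bidding [3]. In economics, volunteering with private information has been studied as a war of attrition [4] and as a Bayesian design problem [5]. Opting out of a mechanism for a non-excludable good is studied in [6]. The closest design problems are money burning [7] and delayed release of a public project [8]. In both, different agents can be penalized by different amounts, whereas we have one delay for everyone. To our knowledge, no earlier lower bound shows that the delays in (1) are needed by general protocols.

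We use several known ideas. Requiring the learning rule itself to be an equilibrium follows [9]. Lemma 2 is a version of Myerson's envelope argument [10]. Averaging over a prior that makes this argument collapse is familiar from auction lower bounds [11]. Our harmonic delays are the potential of equal cost sharing [12]. The use of a log-partition function to obtain truthfulness is related to [13].

Section II gives the model, and Section III derives the equilibrium conditions. Sections IV and V treat unrestricted and bounded costs. Section VI adds network coding. Section VII evaluates the formulas, and Section VIII concludes.

## II. System Model and Protocol Requirements

We use the channel and the costs of [1]. Files have infinitely many packets. Node $n$ needs one file $X_n$ and holds all the others. The nodes that need $X$ form *group* $X$. Until Section VI, there are two groups, of sizes $I$ and $J$.

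A data packet occupies the channel for one unit of time. Control packets are free, take no time, and carry no file data. Every node receives and can read every packet. There are no losses or collisions, and a node cannot be prevented from using a slot assigned to it. We assume that the membership of each group is known and that senders can be recognized.

If node $n$ has sent $u_n(t)$ data packets and downloaded $d_n(t)$ packets by time $t$, its *average total cost* is
$$\limsup_{t\to\infty}\frac{g_nu_n(t)+w_nt}{d_n(t)}.$$
We divide this cost by $w_n$. The node's preferences then depend only on its *type* $r_n=w_n/g_n$, and we write $\theta_n=1/r_n$.

An *active* node has a private type in a set $\mathcal R$. Costs are *unrestricted* if $\mathcal R=(0,\infty)$. They are *bounded* if $\mathcal R=[1/\theta_{\max},1/\theta_{\min}]$, where $0<\theta_{\min}\le\theta_{\max}<\infty$. A *silent* node has type $0$ and sends nothing. A *profile* $r$ lists all types, and $(s,r_{-n})$ is the profile with $r_n$ replaced by $s$.

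A *protocol* gives each node a strategy for each of its types. Strategies may be randomized and may depend on the whole observed history.

**Definition 1.** A protocol is *admissible* if the following hold at every profile $r$.

1. Almost surely, all nodes download at the same deterministic long-run rate $1/\tau(r)$, where $\tau(r)$ may be infinite. If it is finite, each $u_n(t)/d_n(t)$ converges almost surely to a constant $x_n(r)$.
2. No active node can lower its expected average total cost by changing its strategy.

The protocol *tolerates one silent node* if $\tau(r)<\infty$ whenever at most one node is silent.

The first requirement describes the rounds of [1], each of which delivers one packet to every node. The second is an ex post Nash equilibrium.

**Example 1.** Let the nodes of each group take turns, and let everyone stop forever if a turn is missed. This protocol is admissible and has $\tau=2$ when all nodes are active. However, one silent node stops it.

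**Example 2.** Let $I\ge3$, $J\ge2$, and $\theta_n=\theta$ for all $n$. The equilibrium of [1] gives a node in group $A$ the cost $2+\theta+\hat T_B$. Consider a learning rule that reaches this equilibrium among whichever nodes take part. By staying silent, the node obtains the smaller cost $2+\theta(I-2)/(I-1)+\hat T_B$. Such a rule is therefore not admissible. This is consistent with [1, Theorems 3 and 4], which hold the other nodes' timer distributions fixed.

### A. Performance Evaluation

We call $\tau(r)$ the *round length*. With two files, the price of anarchy on system throughput under a given equilibrium, as defined in [1], is $\tau(r)/2$.

We use (1) as a benchmark at all profiles. This is more than the construction of [1] supports, since its timer rates for group $A$ are nonnegative only when $(I-1)\max_i r_{a_i}\le\sum_i r_{a_i}$. None of our proofs relies on the equilibria of [1].

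## III. Equilibrium Conditions for Bilateral File Exchanges

A group cannot decode more packets than it receives from outside the group, and the channel carries one data packet at a time. Hence, whenever $\tau(r)<\infty$,
$$\sum_{n:X_n\ne X}x_n(r)\ge1\ \text{ for every file }X,\qquad \sum_nx_n(r)\le\tau(r).\tag{3}$$
With two files, each group sends at least one packet per round, and $\tau\ge2$.

An active node can use the strategy of any type $s\in\mathcal R\cup\{0\}$. Therefore
$$\tau(r)+\frac{x_n(r)}{r_n}\le\tau(s,r_{-n})+\frac{x_n(s,r_{-n})}{r_n}.\tag{4}$$
We set $x_n=0$ for silent nodes and at profiles where $\tau=\infty$. These conditions are also sufficient.

**Lemma 1.** For any number of files, nonnegative functions $\tau$ and $x_n$ that satisfy (3), (4), and these conventions are realized by an admissible protocol.

*Proof:* Each active node announces its type at time zero. A missing or invalid announcement is recorded as $0$. If $\tau=\infty$ at the recorded profile, nobody transmits.

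Otherwise, time is divided into frames $\ell=1,2,\dots$ of length $\ell\tau+\nu$, where $\nu$ is the number of nodes. Node $n$ gets $\lceil\ell x_n\rceil$ slots in frame $\ell$. These slots fit by (3). For each file $X$, assign $\ell$ new packets of $X$ to distinct slots of nodes outside group $X$, which (3) also permits. The owner of a slot sends the sum of the packets assigned to it, or a filler packet if there are none. Every node can then decode $\ell$ new packets.

Packets sent out of turn are ignored. If a node fails to send a prescribed packet, its record becomes $0$ permanently, and the schedule restarts with the new profile.

When everyone complies, the long-run values are $\tau$ and $x_n$. If only node $n$ deviates, its record changes at most once, and so it ends at some value $s$. From then on, the node downloads at rate $1/\tau(s,r_{-n})$ and sends at least the prescribed packets. On every sample path, its cost is at least the right side of (4). ∎

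We extend $\tau$ and $x_n$ to all nonnegative vectors by rounding each coordinate $s$ down to the largest element $[s]$ of $\mathcal R\cup\{0\}$ that does not exceed it. For a coordinatewise nonincreasing function $f$ with $f(r)<\infty$, define
$$L_nf(r)=\int_0^{r_n}\big(f(s,r_{-n})-f(r)\big)\,ds\ \ge0.$$

**Lemma 2.**

(a) In an admissible protocol, $\tau$ is nonincreasing in each coordinate. If $\tau(0,r_{-n})<\infty$, then $x_n(r)\le L_n\tau(r)$.

(b) Fix $r_{-n}$. Suppose that $\varphi(s)=f(s,r_{-n})$ is nonnegative, nonincreasing, and integrable near $0$. Let $y(s)=L_nf(s,r_{-n})$, with $y(0)=0$. Then, for every $v>0$, the value $s=v$ minimizes $\varphi(s)+y(s)/v$ over $s\ge0$.

*Proof:* (a) We suppress $r_{-n}$. Let $s<s'$ be types with $\tau(s)<\infty$. By (4), $\tau(s')$ is finite and
$$x_n(s')-x_n(s)\le s'\big(\tau(s)-\tau(s')\big).\tag{5}$$
We also have $x_n(s')-x_n(s)\ge s(\tau(s)-\tau(s'))$. This follows from (4) if $s>0$ and is trivial if $s=0$. Together, the two inequalities give $\tau(s)\ge\tau(s')$.

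Since $[s']\le s'$, inequality (5) remains true for the extended functions. Summing it over the points $jr_n/p$, for $j=0,\dots,p$, gives
$$x_n(r_n)\le\frac{r_n}{p}\sum_{j=0}^{p-1}\tau(jr_n/p)-r_n\tau(r_n).$$
On this line $\tau$ is monotone and bounded, so the right side tends to $L_n\tau(r)$ as $p\to\infty$.

(b) For $s>0$, monotonicity gives
$$v\varphi(s)+y(s)=\int_0^s\varphi+(v-s)\varphi(s)\ge\int_0^v\varphi,$$
with equality at $s=v$. For $s=0$, we have $v\varphi(0)\ge\int_0^v\varphi$. ∎

All our lower bounds come from the next lemma. We write $EXP(\beta)$ for the distribution with density $\beta e^{-\beta s}$. Under this distribution, the mean of $L_n$ is a derivative with respect to $\beta$. The need to transmit packets thus forces the mean round length to grow with $\beta$.

**Lemma 3.** Fix an admissible protocol, numbers $\beta_A,\beta_B\ge0$, and a finite $M\ge2$. In each group $X$ with $\beta_X>0$, draw the coordinates $r_n$ independently from $EXP(\beta_X)$, and call these nodes *random*. Fix the remaining types arbitrarily. Let $G$ be the event that $\tau(0,r_{-n})\le M$ for every random node $n$. Then
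$$E\min\{\tau,M\}\ge2+(\beta_A+\beta_B)\Pr(G).$$

*Proof:* We may assume that some node is random. For a bounded measurable function $\varphi$ and $\xi\sim EXP(\beta)$,
$$\frac{d}{d\beta}E\varphi(\xi)=\int_0^\infty\varphi(s)(1-\beta s)e^{-\beta s}ds=E\Big[\int_0^\xi\varphi(s)\,ds-\xi\varphi(\xi)\Big].\tag{6}$$

Let $f=\min\{\tau,M\}$. It is bounded and monotone, and hence Lebesgue measurable. For $0<\lambda\le1$, obtain $r^\lambda$ by dividing the random coordinates by $\lambda$. Their rates become $\lambda\beta_X$. Put $\Phi(\lambda)=Ef(r^\lambda)$. Differentiating the product density and using (6) gives
$$\Phi'(\lambda)=E\sum_n\beta_{X_n}L_nf(r^\lambda).$$

Every term is nonnegative. On $G$, monotonicity gives $\tau(0,r^\lambda_{-n})\le M$ for each random node $n$. For these nodes, Lemma 2 then yields
$$L_nf(r^\lambda)=L_n\tau(r^\lambda)\ge x_n(r^\lambda).$$
By (3), $\sum_n\beta_{X_n}x_n\ge\beta_A+\beta_B$. Thus $\Phi'(\lambda)\ge(\beta_A+\beta_B)\Pr(G)$. Integrate from $\lambda_0$ to $1$, use $\Phi(\lambda_0)\ge2$, and let $\lambda_0\to0$. ∎

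## IV. Price of Anarchy with Unrestricted Costs

We now show that (1) has exactly the optimal mean under exponential types. We write $H_k=\sum_{j=1}^k1/j$, with $H_0=0$.

**Theorem 1.** Let costs be unrestricted, $I,J\ge3$, and $\beta_A,\beta_B>0$. Let all types be independent, with distribution $EXP(\beta_X)$ in group $X$. Then
$$\inf E[\tau]=2+\beta_A+\beta_B=E\big[2+\hat T_A+\hat T_B\big],$$
where the infimum is over admissible protocols that tolerate one silent node.

*Proof:* The sum of the types in group $A$ has a Gamma distribution with shape $I$ and rate $\beta_A$. Its reciprocal has mean $\beta_A/(I-1)$, so $E\hat T_A=\beta_A$. Likewise, $E\hat T_B=\beta_B$.

If the protocol tolerates one silent node, the event $G$ of Lemma 3 has probability tending to one as $M\to\infty$. Hence $E\tau\ge2+\beta_A+\beta_B$.

It remains to approach this bound. Fix a small $\sigma>0$, and consider group $A$ with at least two active nodes. Let $N$ be the number of its types that are at least $\sigma$. Put
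$$\tilde r_i=\min\{r_i,\sigma\},\qquad P=\sum_{i<j}\tilde r_i\tilde r_j,\qquad V=\frac{2I^2}{\sqrt P},$$
and define
$$f_A=\frac{H_I-H_N}{\sigma}+V\cdot\mathbf 1\{N\le1\}.$$
With fewer than two active nodes, set $f_A=\infty$. This function is nonincreasing. We claim that, for small $\sigma$,
$$1\le\sum_iL_if_A\le1+f_A\quad\text{wherever }f_A<\infty.\tag{7}$$

The first term of $f_A$ contributes $1/N$ to $L_if_A$ if $r_i\ge\sigma$, and zero otherwise. Its total contribution is $\mathbf 1\{N\ge1\}$.

For the second term, let $P_i$ be the value of $P$ when $r_i=0$. Since $P$ is affine in $\tilde r_i$,
$$\int_0^{\tilde r_i}V(s,r_{-i})\,ds=\frac{4I^2\tilde r_i}{\sqrt P+\sqrt{P_i}},\qquad L_iV=\tilde r_iV\,\frac{P-P_i}{(\sqrt P+\sqrt{P_i})^2}.$$
There are three cases.

- If $N\ge3$, the second term contributes nothing.
- If $N=2$, then $P\ge\sigma^2$. The second term contributes at most $4I^2$ for each of the two largest types, and zero for the others. For small $\sigma$, we have $8I^2\le(H_I-H_2)/\sigma=f_A$.
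- If $N\le1$, it contributes $\sum_iL_iV\le I\sigma V\le V$. The numbers $P-P_i$ sum to $2P$ and are largest at a node of largest type. This node has $P-P_i\ge2P/I$ and $\tilde r_i\ge\sqrt P/I$, and therefore $L_iV\ge1$.

This proves (7).

Define $f_B$ in the same way. Set $\tau=2+f_A+f_B$, and set $x_n=L_n\tau$ where $\tau$ is finite. Condition (3) follows from (7). As an active node varies its type over $(0,\infty)$, the round length is either always infinite or always finite. In the latter case it is integrable near zero, so (4) follows from Lemma 2(b). Lemma 1 gives an admissible protocol, which tolerates one silent node because $I,J\ge3$.

Finally, let $\sigma\to0$. We have
$$\Pr(N=I-1)=I\beta_A\sigma+O(\sigma^2),\qquad \Pr(N\le I-2)=O(\sigma^2).$$
The mean of the first term of $f_A$ therefore tends to $\beta_A$. The second term is at most $2I^2\,\mathbf 1\{\xi<\sigma\}/\xi$, where $\xi$ is the second largest type. The density of $\xi$ is $O(s^{I-2})$ near zero, so the mean of this term tends to zero. Hence $E\tau\to2+\beta_A+\beta_B$. ∎

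Since $\beta_A$ and $\beta_B$ can be large, no protocol in this class guarantees $\tau\le C+c(\hat T_A+\hat T_B)$ with $c<1$, whatever the constant $C$. This holds even if the guarantee is required only at profiles where every node is active. Example 1 shows that tolerance of one silent node cannot be dropped.

## V. Price of Anarchy with Bounded Costs

Theorem 1 concerns an average, and the protocol in its proof places very long delays on rare profiles. For bounded costs, we can determine what is possible at individual profiles.

From now on, $I\to\infty$ and all group sizes are within a fixed factor of $I$. Put
$$D=\theta_{\max}/\theta_{\min},\qquad \varepsilon=I^{-1/4}\ln I.$$
Implicit constants may depend on the cost interval, the size factor, and the number of files. They do not depend on the profile or the protocol.

Suppose that group $A$ has $k_A\ge1$ active nodes, with $\theta_{(1)}\le\dots\le\theta_{(k_A)}$. Define
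$$T_A^*=\min_{1\le k\le k_A}\theta_{(k)}\ln\frac Ik.\tag{8}$$
The group is *regular* if $k_A\ge I^{1-1/(2D)}$. Any fixed positive fraction of active nodes suffices for large $I$. Taking $k=k_A$ in (8) shows that a regular group satisfies
$$T_A^*\le\tfrac12\theta_{\min}\ln I.\tag{9}$$

The same definitions apply to each group, with its own size. A profile is regular if all its groups are. A *relabeling* of a profile permutes the types within each group.

### A. The Lower Bound

**Theorem 2.** Let costs be bounded. For every admissible protocol and every regular profile $r$, some relabeling $r'$ of $r$ satisfies
$$\tau(r')\ge2+T_A^*+T_B^*-O(\varepsilon).$$
If the protocol treats the members of each group symmetrically, this holds at $r$ itself.

*Proof:* Let $M$ be the largest round length among the relabelings of $r$. We may assume that it is finite. Apply Lemma 3 with $\beta_X=\max\{T_X^*-\varepsilon,0\}$. A group with $\beta_X=0$ keeps its types from $r$.

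Suppose that $\beta_A>0$. For $k\le k_A$, let $Y_k$ count the random coordinates in group $A$ that are at least $1/\theta_{(k)}$. This count is binomial, with mean
$$\mu_k=Ie^{-\beta_A/\theta_{(k)}}\ge\sqrt I$$
by (9). By (8),
$$k\le Ie^{-T_A^*/\theta_{(k)}}\le(1-\gamma)\mu_k,\qquad \gamma=1-e^{-\varepsilon/\theta_{\max}}.$$
The Chernoff bound gives
$$\Pr(Y_k\le k)\le e^{-\gamma^2\mu_k/2}=e^{-\Omega(\ln^2I)}.$$
Thus, for large $I$, with probability at least $1-1/I$ we have $Y_k\ge k+1$ for every such $k$ in every random group.

On this event, silence any one random node. For each $k\le k_A$, at least $k$ coordinates of size at least $1/\theta_{(k)}$ remain in group $A$, and similarly in group $B$. The resulting vector dominates a relabeling of $r$, so its round length is at most $M$. Therefore $\Pr(G)\ge1-1/I$, and Lemma 3 gives
$$M\ge2+(\beta_A+\beta_B)(1-1/I).$$
The theorem follows because $\beta_A+\beta_B=O(\ln I)$. ∎

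### B. A Matching Protocol

A *plan* is a nonnegative vector $u$ of transmission loads with $\sum_{n:X_n\ne X}u_n\ge1$ for every file $X$. Fix $\delta>0$ and a finite family of plans with positive weights. Node $n$ *accepts* $u$ if $u_n\le\delta r_n$, that is, if its load costs it at most $\delta$. Let $Z(r)$ be the total weight of the plans that all nodes accept, and let
$$F(r)=\delta\ln\frac1{Z(r)}.$$
This function is nonincreasing. Our protocol uses it as the delay.

**Lemma 4.** Suppose that $Z(r)>0$. Let $Q$ be the distribution on unanimously accepted plans that is proportional to their weights. If $Q(u_n>0)\le\rho<1$, then
$$E_Qu_n\le L_nF(r)\le\frac{E_Qu_n}{1-\rho},\qquad F(0,r_{-n})\le F(r)+\delta\ln\frac1{1-\rho}.$$

*Proof:* For $0\le s\le r_n$, put $p(s)=Q(u_n>\delta s)\le\rho$. Then
$$F(s,r_{-n})-F(r)=-\delta\ln(1-p(s)).$$
The claims follow from $p\le-\ln(1-p)\le p/(1-\rho)$ and $\delta\int_0^{r_n}p(s)\,ds=E_Qu_n$. ∎

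We obtain plans from committees. A *committee with parameter* $m$ is drawn by choosing $q$ uniformly from $\{1,\dots,m\}$ and then choosing a uniform $q$-element subset of the group. It is *willing* if all its members are active and have $\theta_n\le q\theta_{\max}/m$. A larger committee spreads the load more thinly, but is more likely to contain a silent node.

**Lemma 5.** Let group $A$ be regular, and let $m=\Theta(I^{1/4})$. The probability $Z_A$ that the committee is willing satisfies
$$\frac{\theta_{\max}}m\ln\frac1{Z_A}\le T_A^*+O(\varepsilon).$$
Given that it is willing, it contains any specified node with probability $O(I^{-1/4})$.

*Proof:* Put $d=\theta_{\max}/m$, and let $N_q$ count the active nodes with $\theta_n\le qd$. Then
$$Z_A=\frac1m\sum_{q=1}^mz_q,\qquad z_q=\binom{N_q}{q}\Big/\binom Iq.$$

Let $k$ attain the minimum in (8). By (9), $k\ge\sqrt I$. For $q=\lceil\theta_{(k)}/d\rceil\le m$, we have $N_q\ge k$, and hence $z_q\ge((k-m)/I)^q$. It follows that
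$$d\ln\frac1{Z_A}\le d\ln m+(\theta_{(k)}+d)\ln\frac I{k-m}=T_A^*+O(\varepsilon).$$

Next, put $q_0=\theta_{\min}/d$, which exceeds $1$ for large $I$. If $z_q>0$, then $q\ge q_0$. In that case, $z_q\le(N_q/I)^q$ implies $N_q\ge Iz_q^{1/q_0}$. The conditional probability of containing a specified node is at most
$$\frac1{mZ_A}\sum_{q:z_q>0}\frac{qz_q}{N_q}\le\frac m{IZ_A}\cdot\frac1m\sum_qz_q^{1-1/q_0}\le\frac mI\,Z_A^{-1/q_0}.$$
The last step is Jensen's inequality. The first claim and (9) give $Z_A^{-1/q_0}=O(\sqrt I)$, which completes the proof. ∎

**Theorem 3.** Let costs be bounded and $I$ be large. There is an admissible protocol such that
$$\tau(r)\le2+T_A^*+T_B^*+O(\varepsilon)$$
at every regular profile. At these profiles it uses at most $2+\varepsilon$ transmissions per round. Moreover, $\tau(r)=O(\ln I)$ whenever each group has an active node.

*Proof:* Let $m=\lceil I^{1/4}\rceil$ and $\delta=\theta_{\max}/m$. Draw one committee from each group, independently. Give load $1/q$ to each member of a committee of size $q$, and load zero to the other nodes. The weight of this plan is its probability.

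A plan is accepted by everyone exactly when both committees are willing. Thus $Z=Z_AZ_B\le1$. At a regular profile, Lemma 5 gives
$$0\le F\le T_A^*+T_B^*+O(\varepsilon),$$
and Lemma 4 applies to every node with $\rho=O(I^{-1/4})$.

At regular profiles, set
$$\tau=2+\varepsilon+F,\qquad x_n=L_nF.\tag{10}$$
Let $M_0$ be the number of files plus the largest round length at a regular profile. By (9), $M_0=O(\ln I)$. At every other profile where each group has an active node, set
$$\tau=M_0+\theta_{\max}\sum_X(H_{I_X}-H_{k_X}),\qquad x_n=\frac1{k_{X_n}}\ \text{ for active }n.\tag{11}$$
Here $I_X$ is the size of group $X$. If some group has no active node, set $\tau=\infty$.

We first check (3). For (11), it is immediate. For (10), Lemma 4 shows that $x$ dominates an average of plans, and that $\sum_nx_n\le2/(1-\rho)\le2+\varepsilon$.

We now check (4). Changing one positive type to another does not change the numbers of active nodes. At a regular profile, such a change is unprofitable by Lemma 2(b). Becoming silent gives a round length of at least $2+\varepsilon+F(0,r_{-n})$. Indeed, this is the round length if the new profile is regular, and it is at most $M_0$ by Lemma 4. So Lemma 2(b) covers this deviation too.

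Under (11), a different positive type changes nothing. Becoming silent saves $\theta_n/k_{X_n}$ in transmission cost, but adds at least $\theta_{\max}/k_{X_n}$ to the round length. Finally, if a group has no active node, then $\tau$ remains infinite under every deviation. Lemma 1 now supplies the protocol. ∎

### C. The Best Improvement Factor

**Theorem 4.** Let costs be bounded, and let $\kappa(D)$ be given by (2). The protocol of Theorem 3 satisfies
$$\tau(r)\le2+(\kappa(D)+o(1))(\hat T_A+\hat T_B),$$
uniformly over profiles with an active node in each group. Conversely, every admissible protocol has a regular profile at which
$$\tau(r)\ge2+(\kappa(D)-o(1))(\hat T_A+\hat T_B).$$

*Proof:* Write $\psi(z)=(1+z)e^{-z}-e^{-Dz}$. For $\xi\sim EXP(\beta)$, the rounded value $[\xi]$ has mean
$$\frac{e^{-\beta/\theta_{\max}}}{\theta_{\max}}+\int_{1/\theta_{\max}}^{1/\theta_{\min}}e^{-\beta s}ds=\frac{\psi(\beta/\theta_{\max})}{\beta}.\tag{12}$$

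Suppose that $\beta=T_A^*>0$, and let $N(s)$ count the types in group $A$ that are at least $s$. By (8), $N(s)\le Ie^{-\beta s}$ for $s\in\mathcal R$. Also, $N(s)$ is constant on $(0,1/\theta_{\max}]$. Therefore (12) gives
$$\sum_ir_{a_i}=\int_0^\infty N(s)\,ds\le\frac{I\kappa(D)}\beta.$$
Hence $T_A^*\le\kappa(D)\hat T_A\,I/(I-1)$, which also holds if $T_A^*=0$. The same argument applies to group $B$. Since $\hat T_A\ge\theta_{\min}/2$, the error $O(\varepsilon)$ can be absorbed. This proves the upper bound at regular profiles.

At the other profiles, $\hat T_A+\hat T_B=\Omega(I^{1/(2D)})$, whereas $\tau=O(\ln I)$.

For the converse, let $z$ maximize $\psi$, and put $\beta=z\theta_{\max}$. Give the $k$th node of group $A$ the type $[\ln(I/k)/\beta]$, and treat group $B$ likewise. The active fractions tend to $e^{-z}$, so the profile is regular for large $I$. By (8), $T_A^*,T_B^*\ge\beta$. The mean type in each group is a Riemann sum that converges to (12). Hence $\hat T_A$ and $\hat T_B$ tend to $\beta/\kappa(D)$, and Theorem 2 finishes the proof. ∎

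## VI. Multiple File Exchanges with Network Coding

We now allow any fixed number $K\ge2$ of files. For a nonnegative vector $\beta$ indexed by files, define
$$\Lambda(\beta)=\min_{S:\,|S|\ge2}\frac{\sum_{X\in S}\beta_X}{|S|-1},$$
where $S$ ranges over sets of files. We write $T^*$ for the vector $(T_X^*)$, and $\mathbf 1$ for the all-ones vector.

**Theorem 5.**

(a) Let costs be unrestricted, and let types be independent with distribution $EXP(\beta_X)$ in group $X$, where $\beta_X>0$. Every admissible protocol that tolerates one silent node has
$$E\tau\ge\frac K{K-1}+\Lambda(\beta).$$

(b) Let costs be bounded, and let the groups be large and of comparable sizes. Under every admissible protocol, each regular profile has a relabeling with
$$\tau\ge\frac K{K-1}+\Lambda(T^*)-O(\varepsilon).$$
There is an admissible protocol with $\tau\le\Lambda(\mathbf 1+T^*)+O(\varepsilon)$ at every regular profile.

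*Proof:* Let $U_X$ be the total load of group $X$, and let $U=\sum_XU_X$. Condition (3) gives $U_X\le U-1$ for every $X$. Summing shows that $\tau\ge U\ge K/(K-1)$.

The affine function
$$v\mapsto\sum_X\beta_Xv_X-\Lambda(\beta)\Big(\sum_Xv_X-1\Big)$$
is nonnegative at every vertex of $[0,1]^K$, and hence on the whole cube. Taking $v_X=U_X/(U-1)$ gives $\sum_X\beta_XU_X\ge\Lambda(\beta)$.

Using these two inequalities in the proof of Lemma 3, we obtain
$$E\min\{\tau,M\}\ge\frac K{K-1}+\Lambda(\beta)\Pr(G)$$
for $M\ge K/(K-1)$. Letting $M\to\infty$ proves (a). For the lower bound in (b), choose $M$ and $\beta$ as in Theorem 2. Its estimate $\Pr(G)\ge1-1/I$ is proved group by group and still holds. Moreover, $\Lambda(\beta)\ge\Lambda(T^*)-2\varepsilon$ and $\Lambda(\beta)=O(\ln I)$, which gives the bound.

For the protocol, let $m=\Theta(I^{1/4})$ be a multiple of $(K-1)!$, and let $\delta=\theta_{\max}/m$. For each set $S$ with $j=|S|-1\ge1$, draw independent committees with parameter $m/j$ from the groups in $S$. Give load $1/(jq)$ to each member of a committee of size $q$. The result $u$ is a plan, with total load $|u|=(j+1)/j$. Its weight is the probability of the committees multiplied by $2^{-K}e^{-|u|/\delta}$.

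Again, everyone accepts a plan exactly when its committees are willing. Fix a regular profile. Under $Q$ and given $S$, the committees are independent, and each is conditioned on being willing. Lemma 5 therefore gives $\rho=O(I^{-1/4})$. Keeping only the plans for one set $S$ in $Z$, it also gives
$$F\le\delta K\ln2+\frac{j+1}j+\frac1j\sum_{X\in S}T_X^*+O(\varepsilon).$$
Minimizing over $S$ yields $F\le\Lambda(\mathbf 1+T^*)+O(\varepsilon)$.

Set $\tau=\varepsilon+F$ and $x_n=L_nF$ at regular profiles. Treat the other profiles as in Theorem 3. The choice of weights implies $E_Qe^{|u|/\delta}\le1/Z$, so Jensen's inequality gives $E_Q|u|\le F$. By Lemma 4, $x$ dominates an average of plans. Since $|u|\le2$, that lemma also gives
$$\sum_nx_n\le F+\frac{2\rho}{1-\rho}\le\tau.$$
Thus (3) holds. The verification of (4) in Theorem 3 applies with $\varepsilon+F$ in place of $2+\varepsilon+F$. Lemma 1 supplies the coded schedule. ∎

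The main terms in (b) differ by at most $(K-2)/(K-1)<1$. They coincide whenever the set of all files attains $\Lambda(T^*)$. In particular, if $T_X^*=T$ for every group, the optimal round length is $K(1+T)/(K-1)$, up to $O(\varepsilon)$.

## VII. Numerical Results

We evaluate the large-group limits. The proved error decreases slowly, so these values should not be read as predictions for small systems.

For $D=1,2,10,100$, the factor $\kappa(D)$ is approximately $0.368$, $0.608$, $0.922$, and $0.997$. Once costs can differ by two orders of magnitude, the delays in (1) cannot be reduced uniformly by even one percent.

Individual profiles can be served much faster. The table takes $\theta_{\min}=1$ and $\theta_{\max}=100$. Its last column is the limit of $\theta_{\max}(H_I-H_{k_A})$, the delay that supports equal sharing when the protocol ignores the private costs.

| Silent | $\theta=100$ | $\theta=1$ | Optimal $T_A^*$ | Benchmark $\hat T_A$ | Equal sharing |
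|---|---|---|---|---|---|
| 0% | 0% | 100% | 0 | 1.00 | 0 |
| 10% | 0% | 90% | 0.11 | 1.11 | 10.5 |
| 10% | 10% | 80% | 0.22 | 1.25 | 10.5 |
| 50% | 0% | 50% | 0.69 | 2.00 | 69.3 |
| 90% | 0% | 10% | 2.30 | 10.0 | 230 |

If the silent nodes in the last row were left out of (1), the formula would give a delay of $1$. Theorem 2 shows that no admissible protocol can guarantee this value.

## VIII. Conclusions

We have bounded the throughput of equal-rate protocols that are equilibria for every profile of private costs. With exponential types and tolerance of one silent node, the two-file formula of Hou, Liu, and Sprintson has exactly the optimal mean for all $I,J\ge3$. With bounded costs and large regular groups, the optimal delay is given by (8), up to relabeling, and a committee protocol attains it.

Two questions remain. One is to close the gap of less than one packet time for three or more files. The other is to determine what can be gained by delivering different files at different rates, which our lower bounds do not cover.
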